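\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rem}[1]{\par\smallskip\noindent\underline{\emph{Remark #1}}: }
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{Dissimilar Batch Schedules for Private Learning on Shared Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private training with correlated noise works well when the examples of every user are spread over the training run. If an example can belong to as many as $r$ users, then the existing method, which keeps examples with a common owner a fixed number of steps apart, can lose a factor of order $\sqrt r$. We show that this loss is avoidable. We relax the separation constraint and use the local lemma to arrange the whole dataset into equal batches. For any noise correlation, sharing then costs at most a constant factor and an additive logarithmic term. For the prefix sums used by gradient descent, we determine the minimax error over all public batch schedules and all algorithms satisfying concentrated differential privacy, up to absolute constants and for every $r$.

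\vspace{0.1in}\noindent\textbf{Key words:} Shared Datasets; Dissimilar Batches; Differential Privacy; Correlated Noise; Local Lemma.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 68P27, 68Q32, 60C05.
\end{abstract}

\section{Introduction}

A model is often trained privately by releasing noisy running sums of its batch gradients, with noise that is correlated across steps~\cite{kairouz,denisov}. The noise must hide the total influence of one user, and this influence is smallest when the examples of that user are far apart in time. Such an order is easy to find if every example has one owner. However, an email belongs to its sender and to all its recipients, and moving it to suit one of them may harm the others. Ganesh, McKenna, McMahan, Smith and Wu~\cite{ganesh} introduced a model of privacy for such data. For correlated noise, they require a minimum separation between examples with a common owner, and they search for an order with a greedy rule that can fail. This leaves open how much noise is needed when examples are shared, and how the batches should be formed.

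In this paper, we answer both questions for public schedules. Suppose that training has $T$ steps, that a user owns at most $\Delta$ examples and that an example has at most $r$ owners. We show that the minimax error of the running sums, at a constant privacy level, has order
\begin{equation}\label{headline}
\Delta+\sqrt{\Delta}\,\log T+\varphi(\ln 2r),
\end{equation}
where $\varphi(R)$ is an explicit function of order at most $R\sqrt{\log\log T}$. The first two terms are already present when $r=1$. The third is absorbed by them whenever $r$ is polynomial in $T$. In comparison, banded noise with a minimum separation can incur an error of order $\Delta\sqrt r$, and the guarantee for an arbitrary order of the examples is $\Delta\log T$.

Two comments on the method and its scope follow.

\rem{1} Our starting point is the dissimilar batch decomposition of Ganesan~\cite{ganesan}. There, points are assigned to batches at random, and the local lemma shows that tolerating a few similar points in each batch greatly reduces the number of batches. We regard two examples as similar if they have a common owner. A minimum separation forbids all similarity inside a window of time. We instead tolerate some similarity in windows of every length, and fit the noise to the amount tolerated.

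\rem{2} The schedule depends only on who owns which example, and it may be published. We therefore do not use, or bound, the amplification of privacy that comes from secret sampling. For amplification with shared examples, see~\cite{dong}. The prior choice of which examples to keep is studied in~\cite{ganesh,cohen}, and our results apply to any such choice.
\smallskip

Private running sums go back to the tree mechanism of~\cite{dnpr,css}, and the optimal mean squared error for one example per user is studied in~\cite{huu}. Repeated participation and banded noise were introduced in~\cite{multi,band}. The closest earlier bound is due to Kalinin, McKenna, Upadhyay and Lampert~\cite{kalinin}. They obtain the order $\Delta+\sqrt\Delta\log T$ for the best matrix mechanism when the $\Delta$ examples of every user are $T/\Delta$ steps apart. With shared examples, such a spacing need not exist. To our knowledge, no matching bounds were known for $r\ge2$.

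The use of the local lemma to limit congestion is classical in frugal colouring~\cite{hmr} and in packet routing~\cite{lmr}. Our estimate for randomly chosen columns follows the symmetrization method of~\cite{rv}. Reductions from arbitrary private algorithms to additive noise appear in~\cite{bdkt,enu,nt}, and we prove the version that we need.

In the next Section, we describe the model and construct a schedule for an arbitrary noise correlation. We then prove matching upper and lower bounds of the order~(\ref{headline}). Table~1 lists the main symbols.

\begin{table}[h!]
\centering
\caption{Notation.}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\\hline
$T,\ m,\ N=mT$ & number of steps, batch size, number of examples\\
$V,\ E_u$ & set of users, set of examples owned by $u$\\
$\Delta$ & bound on the number of examples of a user\\
$r$ & bound on the number of owners of an example\\
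$\sigma,\ x_u$ & schedule, vector of counts of $E_u$ in the batches\\
$A=BC$ & workload matrix and a factorization\\
$c_t$ & $t^{th}$ column of $C$\\
$s_C(x)$ & sensitivity of $C$ at the count vector $x$\\
$d,\ \rho$ & dimension of the gradients, privacy parameter
\end{tabular}
\end{table}

\section{Shared Datasets}

A dataset has $N=mT$ examples and a set $V$ of users. User $u$ owns a nonempty set $E_u$ of at most $\Delta$ examples, and every example has between $1$ and $r$ owners. The family $H=\{E_u\}_{u\in V}$ is public and is called the \emph{pattern}. As in~\cite{ganesh}, two datasets are \emph{neighbours} if they have the same pattern and their contents differ only inside one set $E_u$. An algorithm is $\rho$-zCDP~\cite{bs} if, for all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between its outputs on neighbours is at most $\alpha\rho$.

A \emph{schedule} is a map $\sigma$ from the examples to $\{1,\ldots,T\}$ that takes every value exactly $m$ times. The set $\sigma^{-1}(t)$ is the $t^{th}$ batch, and $x_{u,t}$ is the number of examples of $E_u$ in it. At step $t$, each example in this batch produces a vector in $\mathbb{R}^d$ of norm at most $1/2$, its clipped gradient. This vector may depend on the content of the example and on the earlier outputs. Let $G$ be the $T\times d$ matrix whose $t^{th}$ row is the sum of these vectors.

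A \emph{workload} is an invertible lower triangular $T\times T$ matrix $A$. At step $t$, the algorithm outputs row $t$ of an estimate $\hat Y$ of $AG$. Its \emph{error} is the supremum over inputs of
\[
\left(\frac{1}{Td}\,\E\|\hat Y-AG\|_F^2\right)^{1/2}.
\]
Gradient descent corresponds to the \emph{prefix matrix}, which has ones on and below the diagonal. Momentum and weight decay give other workloads.

For a matrix $C$ with columns $c_1,\ldots,c_T$, put $c_{max}:=\max_t\|c_t\|$. For $x\in[0,\infty)^T$ define
\begin{equation}\label{sdef}
s_C(x):=\sup_{\|g_t\|\le1}\Big\|\sum_t x_tc_tg_t^{\top}\Big\|_F=\sup_{\|Y\|_F\le1}\sum_t x_t\|Y^{\top}c_t\|,
\end{equation}
where the $g_t$ may have any dimension and the second form follows by duality. Finally, for a factorization $A=BC$, set
\[
\sens(C,\sigma):=\max_u s_C(x_u)\quad\text{ and }\quad\err(B,C,\sigma):=\frac{\|B\|_F}{\sqrt T}\,\sens(C,\sigma).
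\]

\rem{3} An example that is used in several epochs is listed several times. Thus $\Delta$ counts all the participations of a user.

\rem{4} The following facts are immediate from~(\ref{sdef}) and are used throughout. The function $s_C$ is nondecreasing in every coordinate, homogeneous and subadditive, hence convex. Adding one to a coordinate raises it by at most $c_{max}$. If $\|U\|_{op}\le1$, then $s_{UC}\le s_C$. We have $s_C(x)\ge\|Cx\|$, with equality if $C$ has nonnegative entries. Taking the $g_t$ orthonormal gives $s_C(x)^2\ge\sum_tx_t\|c_t\|^2$ for integer vectors $x$.
\smallskip

Our first Lemma shows that the quantity $\err$ governs the error of private algorithms in both directions. Part $(a)$ is the matrix mechanism of~\cite{denisov,multi}.

\begin{lemma}\label{lem_noise}
$(a)$ For every schedule $\sigma$ and factorization $A=BC$, there is a $\rho$-zCDP algorithm with error at most $\err(B,C,\sigma)/\sqrt{2\rho}$.\\
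$(b)$ Let $0<\rho\le1$ and let $H$ consist of $n$ disjoint copies of a pattern $H_0$, where the number of examples of $H_0$ is a multiple of $T$. The following holds for all large $n$. For every schedule and every $\rho$-zCDP algorithm with error ${\cal E}$, there are a factorization $A=BC$ and a set of \emph{retained} copies, containing at least half of every batch, such that
\begin{equation}\label{retained}
\frac{\|B\|_F}{\sqrt T}\,s_C(x_u)\le38\sqrt\rho\,{\cal E}
\end{equation}
for every user $u$ of a retained copy. This is true even if the algorithm sees all the batches before it outputs anything.
\end{lemma}

We also need a concentration estimate and a local lemma for permutations, which we quote here.

\begin{lemma}\label{lem_tools}
$(i)$ Let $Z\ge0$ be a function of independent variables $t_1,\ldots,t_k$. Suppose there are functions $Z_j$, not depending on $t_j$, with $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then $\E e^{\lambda Z}\le\exp\left((e^\lambda-1)\E Z\right)$ for all $\lambda\ge0$.\\
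$(ii)$ Let $\pi$ be a uniformly random bijection between two finite sets. Consider a finite family of events of the form $\{\pi(e_1)=s_1,\ldots,\pi(e_k)=s_k\}$. Write $Q\sim Q'$ if the two events mention a common $e_i$ or a common $s_i$, so that in particular $Q\sim Q$. Suppose there are numbers $z(Q)\ge0$ with
\[
z(Q)\ge\Pp(Q)\prod_{Q'\sim Q}(1+z(Q'))\quad\text{ for all }Q.
\]
Then some bijection avoids all the events. The swapping algorithm, which repeatedly resamples an event that occurs, finds one in an expected number of at most $\sum_Qz(Q)$ steps.
\end{lemma}

Part $(i)$ is Theorem 6.12 of~\cite{blm}. For part $(ii)$, see~\cite{ls} for existence and~\cite{hs} for the algorithm.

\medskip
\emph{Proof of Lemma~\ref{lem_noise}}: $(a)$ Replace $B$ by the Cholesky factor $\tilde B$ of $BB^\top$ and $C$ by $\tilde B^{-1}A=(\tilde B^{-1}B)C$. The matrix $\tilde B^{-1}B$ has orthonormal rows, so $\err$ does not increase. We may therefore assume that both factors are lower triangular.

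Let $\nu:=\sens(C,\sigma)/\sqrt{2\rho}$ and let $W$ have independent standard Gaussian entries. Compute $Z=CG+\nu W$ row by row and output $\hat Y=BZ$. The error is $\nu\|B\|_F/\sqrt T$.

Fix two neighbours and a transcript $z$, and let $\mu_t,\mu_t'$ be the two conditional means of row $t$ along this transcript. By~(\ref{sdef}), $\sum_t\|\mu_t-\mu_t'\|^2\le2\rho\nu^2$. If $p,p'$ are the two densities of $Z$ and $\phi_\nu$ is the density of $N(0,\nu^2I_d)$, then
\[
p(z)^\alpha p'(z)^{1-\alpha}=\prod_t\phi_\nu\big(z_t-\alpha\mu_t-(1-\alpha)\mu'_t\big)\exp\left(\frac{\alpha(\alpha-1)\|\mu_t-\mu'_t\|^2}{2\nu^2}\right).
\]
Since $\mu_t,\mu_t'$ depend only on the earlier rows, the integral is at most $e^{\alpha(\alpha-1)\rho}$. This proves $(a)$.

$(b)$ We first record an inequality that is also used later. For a standard Gaussian vector $\xi$, we have $\|Y^\top c\|=\sqrt{\pi/2}\,\E|\langle Y\xi,c\rangle|$ and $\E\|Y\xi\|\le\|Y\|_F$. Hence, for all real numbers $z_t$,
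\begin{equation}\label{groth}
\sup_{\|Y\|_F\le1}\sum_tz_t\|Y^\top c_t\|\le\sqrt{\frac\pi2}\,\sup_{\|y\|\le1}\sum_tz_t|\langle y,c_t\rangle|.
\end{equation}

Put $\chi^2:=e^{2\rho}-1\le7\rho$ and $M:=\lceil\chi^{-2}\rceil$, and let $V_0$ be the set of users of $H_0$. The \emph{type} of a copy is the restriction of the schedule to it. Retain a copy if at least $Md2^T\#V_0$ copies have its type. The number of examples in the other copies is bounded independently of $n$, so it is at most $m/2$ for large $n$.

A \emph{class} $\kappa$ consists of a retained type, a user $u\in V_0$, a vector $\epsilon\in\{\pm1\}^T$ and a coordinate $k\le d$. Let $x^\kappa:=(\epsilon_tx_{u,t})_t$, computed in a copy of that type. Reserve $M$ copies of the type for each class, using no copy twice. Given integers $q_\kappa\in\{0,\ldots,M\}$, define an input as follows. In the first $q_\kappa$ copies reserved for $\kappa$, each $e\in E_u$ produces $\epsilon_{\sigma(e)}/2$ times the $k^{th}$ basis vector. All other examples produce zero. Raising one $q_\kappa$ by one gives a neighbouring input and adds $x^\kappa/2$ to column $k$ of $G$.

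Choose the $q_\kappa$ independently and uniformly. There is a coordinate $k$ for which column $k$ of $\hat Y-AG$, denoted by $\Xi$, satisfies $\operatorname{tr}\Sigma\le T{\cal E}^2$, where $\Sigma:=\E\,\Xi\Xi^\top$. Fix $y\in\mathbb{R}^T$ and a class $\kappa$ with this coordinate. Let $f(q)$ and $w(q)^2$ be the first and second moments of $\langle y,\Xi\rangle$ given $q_\kappa=q$.

The outputs on neighbours have chi-square divergence at most $\chi^2$. Applying the Cauchy-Schwarz inequality with the other parameters fixed, and then averaging over them, we get
\[
\left|f(q+1)-f(q)+\tfrac12\langle y,Ax^\kappa\rangle\right|\le\chi\,w(q).
\]
Sum over $0\le q<M$ and use $|f|\le w$ and $\sum_{q=0}^Mw(q)^2=(M+1)y^\top\Sigma y$. This gives
\[
\frac M2|\langle y,Ax^\kappa\rangle|\le\left(\chi(M+1)+\sqrt{2(M+1)}\right)\sqrt{y^\top\Sigma y}\le4\chi M\sqrt{y^\top\Sigma y}.
\]
In particular ${\cal E}>0$. Set $B:=(\Sigma+{\cal E}^2I)^{1/2}$ and $C:=B^{-1}A$. Then $\|B\|_F^2\le2T{\cal E}^2$ and $\|Cx^\kappa\|\le8\chi$. The latter holds for every sign vector, so~(\ref{groth}) gives $s_C(x_u)\le8\chi\sqrt{\pi/2}$ for all users of retained copies. Since $8\sqrt{7\pi}<38$, we obtain~(\ref{retained}).\qed

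We now turn to the choice of the schedule. The decompositions in~\cite{ganesan} limit the similarity inside each batch. Correlated noise also couples different batches, so we measure similarity through $s_C$.

\begin{definition}
A schedule is $\theta$-good for $C$ if $s_C(x_u)\le\theta$ for every user $u$.
\end{definition}

The next Lemma passes from one user to all users, at a cost that does not depend on their number.

\begin{lemma}\label{lem_lll}
Suppose that a uniformly random schedule satisfies
\begin{equation}\label{one_user}
\Pp\left(s_C(x_u)>\theta\right)\le p:=\frac1{6\Delta r}\quad\text{ for every }u.
\end{equation}
Then there is a $(\theta+c_{max})$-good schedule for $C$. It can be found in an expected number of at most $\#V$ resampling steps, each of which evaluates $s_C(x_u)$ once for every user.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_lll}}: Give each batch $m$ slots, and generate the schedule from a uniform bijection $\pi$ of the examples onto the slots. Let $D_u$ be the event that $s_C(x_u)>\theta+c_{max}$. Then $\Pp(D_u)\le p$.

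Fix an example $e\in E_u$ and a slot $s$. Exchanging the slots $\pi(e)$ and $s$ produces a bijection that is uniform subject to sending $e$ to $s$. After the exchange, the slots of $E_u$ lie in $\pi(E_u)\cup\{s\}$. So $s_C(x_u)$ increases by at most $c_{max}$, and
\begin{equation}\label{cond}
\Pp(D_u\mid\pi(e)=s)\le p.
\end{equation}

Split each $D_u$ into the disjoint events that specify $\pi$ on $E_u$. The events that mention a given example have total probability at most $rp$. By~(\ref{cond}), those that mention a given slot have total probability at most $\sum_u\sum_{e\in E_u}p/N\le rp$. Each event $Q$ mentions at most $\Delta$ examples and $\Delta$ slots, so $\sum_{Q'\sim Q}\Pp(Q')\le2\Delta rp=1/3$.

With $z(Q):=2\Pp(Q)$, we get $\prod_{Q'\sim Q}(1+z(Q'))\le e^{2/3}<2$. Thus Lemma~\ref{lem_tools}$(ii)$ applies, and $\sum_Qz(Q)\le2p\#V\le\#V$.\qed

To state our first main result, we need some parameters. For the matrix $C$, let
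\[
\mu(C):=\frac{s_C(\one)}T\quad\text{ and }\quad c_{avg}:=\frac{\|C\|_F}{\sqrt T},
\]
where $\one$ is the vector of ones. For a workload $A$ with columns $a_t$ and nuclear norm $\|A\|_*$, let
\[
F(A):=\frac1{T^{3/2}}\sum_t\|a_t\|,\qquad S(A):=\frac{\|A\|_*}T,\qquad\gamma(A):=\min_{A=BC}\frac{\|B\|_F\,c_{max}}{\sqrt T}.
\]
For the pattern $H$, let $\tau$ be the least value of $\sum_uz_u$ over weights $z_u\ge0$ such that the owners of every example have total weight at least one. Put $\Delta_*:=N/\tau$. We call $H$ \emph{regular} if every user has exactly $\Delta$ examples and every example has exactly $r$ owners. In this case the weights $z_u=1/r$ are optimal and $\Delta_*=\Delta$. Finally, let $\opt(A,H)$ be the infimum of $\err(B,C,\sigma)$ over all factorizations and schedules.

\begin{theorem}\label{thm_one}
Let $H$ be any pattern and let $0<\varepsilon\le1$.\\
$(a)$ For every matrix $C$, there is a schedule with
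\begin{equation}\label{upper_one}
\sens(C,\sigma)\le(1+\varepsilon)\Delta\mu(C)+6\sqrt\Delta\,c_{avg}+\frac{2\ln(6\Delta r)}\varepsilon\,c_{max}.
\end{equation}
$(b)$ For every matrix $C$ and every schedule, $\sens(C,\sigma)\ge\max\left(\Delta_*\mu(C),\sqrt{\Delta_*}\,c_{avg}\right)$.\\
$(c)$ For every workload, $\opt(A,H)\ge\max\left(\Delta_*F(A),\sqrt{\Delta_*}\,S(A)\right)$ and
\begin{equation}\label{opt_up}
\opt(A,H)^{2/3}\le\big((1+\varepsilon)\Delta F(A)\big)^{2/3}+\big(6\sqrt\Delta\,S(A)\big)^{2/3}+\Big(\frac{2\ln(6\Delta r)}\varepsilon\,\gamma(A)\Big)^{2/3}.
\end{equation}
\end{theorem}

For regular patterns, the lower bounds do not depend on $r$. They match the first two terms of the upper bounds up to a constant factor, and up to the factor $1+\varepsilon$ in the first term. So sharing enters only through the logarithm. The schedule is produced by Lemma~\ref{lem_lll}, and evaluating $s_C$ means computing $\|Cx\|$ for nonnegative $C$ and solving a semidefinite program in general.

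\medskip\noindent
\underline{\emph{Example}}: Let $A$ be the prefix matrix and let $\Delta$ be even. Take $r+1$ disjoint groups of $\Delta/2$ examples, and let every pair of groups be owned by one user. Let $H$ consist of $T$ disjoint copies of this block. Then $H$ is regular, and any two of the $(r+1)\Delta/2$ examples of a block have a common owner.

The method of~\cite{ganesh} keeps such examples at least $b$ steps apart, which forces $b\le4T/((r+1)\Delta)$. It then uses a matrix $C$ with unit columns and $b$ bands, whose sensitivity is $\sqrt\Delta$. Every row of $C$ has at most $b$ nonzero entries, so $\|C\one\|^2\le bT$. Since $\|B\|_F\|C\one\|\ge\|A\one\|\ge\sqrt{T^3/3}$, we get
\begin{equation}\label{minsep}
\err(B,C,\sigma)\ge\sqrt{\frac{\Delta T}{3b}}\ge\Delta\sqrt{\frac{r+1}{12}}.
\end{equation}
On the other hand, $F(A)\to2/3$ as $T\to\infty$, and the tree mechanism gives $S(A)\le\gamma(A)=O(\log T)$. Suppose that $T\to\infty$, $\log^2T=o(\Delta)$ and $\log r\log T=o(\Delta)$. Letting $\varepsilon\to0$ slowly in Theorem~\ref{thm_one}$(c)$ gives
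\[
\opt(A,H)=\left(\tfrac23+o(1)\right)\Delta
\]
for this and every other regular pattern. In this range, even the leading constant is the same as for examples with a single owner.

\medskip
\emph{Proof of Theorem~\ref{thm_one}$(a)$}: Fix a user with $k\le\Delta$ examples. Suppose first that their steps $t_1,\ldots,t_k$ are independent and uniform, and let $Z$ be the value of $s_C$ at the resulting count vector. Thus $Z=\sup_{\|Y\|_F\le1}\sum_j\|Y^\top c_{t_j}\|$.

Let $\epsilon_j$ be independent random signs. We apply symmetrization, then~(\ref{groth}), and then the contraction principle (see Chapter 11 of~\cite{blm}), to get
\begin{align*}
\E Z&\le k\mu(C)+2\,\E\sup_{\|Y\|_F\le1}\sum_j\epsilon_j\|Y^\top c_{t_j}\|\\
&\le k\mu(C)+\sqrt{2\pi}\;\E\sup_{\|y\|\le1}\sum_j\epsilon_j|\langle y,c_{t_j}\rangle|\\
&\le k\mu(C)+\sqrt{2\pi}\;\E\Big\|\sum_j\epsilon_jc_{t_j}\Big\|\;\le\;\Delta\mu(C)+\sqrt{2\pi\Delta}\,c_{avg}=:M_0.
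\end{align*}
Let $Z_j$ be the same supremum without the $j^{th}$ term. If $Y$ attains $Z$, then $0\le Z-Z_j\le\|Y^\top c_{t_j}\|\le c_{max}$, and so $\sum_j(Z-Z_j)\le Z$. Lemma~\ref{lem_tools}$(i)$ and the bound $e^\varepsilon-1\le\varepsilon+\varepsilon^2$ give
\begin{equation}\label{mgf}
\E\exp\left(\varepsilon Z/c_{max}\right)\le\exp\left(\varepsilon(1+\varepsilon)M_0/c_{max}\right).
\end{equation}

The same bound holds for a uniform schedule, by Hoeffding's comparison argument~\cite{hoeffding}. Indeed, draw $k$ slots independently, and let $D$ be a uniformly random set of $k$ slots containing all the draws. Then $D$ is uniform among sets of $k$ slots, and given $D$, each draw is uniform on $D$. So the count vector of $D$ is the conditional mean of the count vector of the draws. Since $\exp(\varepsilon s_C/c_{max})$ is convex, Jensen's inequality transfers~(\ref{mgf}) to $s_C(x_u)$.

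By Markov's inequality, (\ref{one_user}) holds with $\theta=(1+\varepsilon)M_0+\varepsilon^{-1}\ln(6\Delta r)c_{max}$. Lemma~\ref{lem_lll} now gives~(\ref{upper_one}).\qed

\emph{Proof of Theorem~\ref{thm_one}$(b)$}: We prove a slightly more general bound. Suppose that weights $z_u\ge0$ on some set of users satisfy $\sum_uz_ux_u\ge m'\one$ in every coordinate, and put $D:=m'T/\sum_uz_u$. By Remark 4,
\[
m'T\mu(C)=s_C(m'\one)\le\sum_uz_us_C(x_u)\quad\text{ and }\quad m'Tc_{avg}^2\le\sum_uz_us_C(x_u)^2.
\]
Taking the maximum over this set of users, we get
\begin{equation}\label{cover}
\max_us_C(x_u)\ge\max\left(D\mu(C),\sqrt D\,c_{avg}\right).
\end{equation}
The weights that define $\tau$ satisfy the condition with $m'=m$, and then $D=\Delta_*$.\qed

\emph{Proof of Theorem~\ref{thm_one}$(c)$}: Let $A=BC$. Taking $Y=B^\top/\|B\|_F$ in~(\ref{sdef}) and using $\|A\|_*\le\|B\|_F\|C\|_F$, we obtain
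\begin{equation}\label{FS}
\frac{\|B\|_F}{\sqrt T}\,\mu(C)\ge F(A)\quad\text{ and }\quad\frac{\|B\|_F}{\sqrt T}\,c_{avg}\ge S(A).
\end{equation}
Together with part $(b)$, this proves the lower bound.

The first inequality in~(\ref{FS}) is an equality for $C_1=\operatorname{diag}(\|a_t\|^{1/2})$ and $B_1=AC_1^{-1}$. The second is an equality for the factorization $B_2C_2$ that splits each singular value of $A$ into two square roots. Let $B_3C_3$ attain $\gamma(A)$.

Write the right side of~(\ref{opt_up}) as $P_1+P_2+P_3$. Rescale the $i^{th}$ factorization so that $\|B_i\|_F^2/T=P_i$. Then the $i^{th}$ term of~(\ref{upper_one}), evaluated at $C_i$, also equals $P_i$.

Put $B:=(\sum_iB_iB_i^\top)^{1/2}$ and $C:=B^{-1}A$. For each $i$, we have $C=(B^{-1}B_i)C_i$ and $\|B^{-1}B_i\|_{op}\le1$. So the $i^{th}$ term of~(\ref{upper_one}) at $C$ is at most $P_i$. Part $(a)$ gives a schedule with $\sens(C,\sigma)\le\sum_iP_i$, and $\|B\|_F^2/T=\sum_iP_i$. This proves~(\ref{opt_up}).\qed

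Our last result determines the exact dependence on $r$ for the prefix matrix, among all private algorithms. Let $T=2^L$ with $L\ge1$. Let ${\cal E}^*(\Delta,r)$ be the supremum, over all patterns with these parameters and all batch sizes, of the infimum of the error over schedules and $\rho$-zCDP algorithms. For $R>0$ define
\begin{equation}\label{phi}
\varphi(R):=\begin{cases}
R\sqrt{1+\ln L},&R\le\Delta,\\
R\sqrt{1+\ln(\Delta L/R)},&\Delta\le R\le\Delta L,\\
\Delta L,&R\ge\Delta L.
\end{cases}
\end{equation}

\begin{theorem}\label{thm_two}
Let $A$ be the prefix matrix and put $\Phi:=\Delta+\sqrt\Delta\,L+\varphi(\ln2r)$. There are absolute constants $\beta_1,\beta_2>0$ such that, for all positive integers $\Delta,r,L,d$ and all $0<\rho\le1$,
\[
\frac{\beta_1\Phi}{\sqrt\rho}\le{\cal E}^*(\Delta,r)\le\frac{\beta_2\Phi}{\sqrt\rho}.
\]
The upper bound is attained by a weighted tree mechanism, with a schedule that can be found in expected polynomial time.
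\end{theorem}

\rem{5} The function $\varphi$ is nondecreasing and $\varphi(R)/R$ is nonincreasing, so $\varphi$ is subadditive. Also $\varphi(R)\le R\sqrt L$ and $\varphi(L)\le L\sqrt{1+\ln\Delta}\le\sqrt\Delta\,L$.

\rem{6} The upper bound holds for every pattern and batch size. The lower bound is a worst case statement, and its proof uses very large datasets. We have not tried to optimize the constants.

\medskip\noindent
\underline{\emph{Example (contd)}}: If $r$ is at most a fixed power of $T$, then $\Phi$ has order $\Delta+\sqrt\Delta\,L$ by Remark 5. So sharing costs only a constant factor, whatever the value of $\Delta$. For $\Delta\ge L^2$, this improves on~(\ref{minsep}) by a factor of order $\sqrt r$.

For much larger $r$, sharing does have a cost. If $\Delta=L^2$ and $r$ is about $e^\Delta$, then $\Phi$ has order $\Delta\sqrt{\ln L}$. If $r\ge e^{\Delta L}$, then $\Phi$ has order $\Delta L$, and in the worst case the best schedule gains only a constant factor over an arbitrary one.

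\medskip
In the proofs below, a \emph{window of level $i$}, for $0\le i\le L$, is one of the $2^i$ consecutive intervals of length $T2^{-i}$ that partition $\{1,\ldots,T\}$.

\medskip
\emph{Proof of the upper bound in Theorem~\ref{thm_two}}: By Lemma~\ref{lem_noise}$(a)$, it suffices to obtain $\err(B,C,\sigma)=O(\Phi)$. Put
\[
K:=\max\left(\ln(6\Delta r),\ \Delta/\sqrt T,\ \sqrt{\Delta L}\right).
\]
By Remark 5,
\[
\varphi(K)\le\varphi(\ln2r)+\sqrt L\ln(3\Delta)+\Delta\sqrt{L/T}+\sqrt\Delta\,L=O(\Phi).
\]
If $K\ge\Delta L$, let the rows of $C$ be the indicators of all windows. Every step lies in $L+1$ windows, and every prefix is a disjoint union of at most $L+1$ windows. So any schedule has $\err\le\Delta(L+1)\le2\varphi(K)$. From now on, assume that $K<\Delta L$.

We first define the factorization. Let $i_0$ be the least nonnegative integer with $2^{i_0}\ge\Delta^2/K^2$. Since $K\ge\Delta/\sqrt T$, we have $i_0\le L$. Index the levels $i=i_0,\ldots,L$ by $l:=i-i_0+1$, and set
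\[
a:=\max(1,K/\Delta)\quad\text{ and }\quad v_l:=\Delta(L+1)+\frac{K^2}{\max(l,a)}.
\]
The matrix $C$ has one row for each window of these levels, equal to $v_l^{-1/2}$ times the indicator of the window. Hence $c_{max}^2=\sum_lv_l^{-1}\le1/\Delta$.

A prefix is a disjoint union of at most $2^{i_0}$ windows of level $i_0$ and at most one window of each finer level. So $A=BC$, where every row of $B$ has squared norm at most $2^{i_0}v_1+\sum_lv_l$. We have $v_1\le3K^2$, $2^{i_0}\le1+2\Delta^2/K^2$ and $\sum_{l=1}^{L+1}1/\max(l,a)\le3(1+\ln(L/a))$. Therefore
\begin{equation}\label{rows}
\frac{\|B\|_F^2}T\le3K^2+6\Delta^2+\Delta(L+1)^2+3\varphi(K)^2=O(\Phi^2).
\end{equation}

It remains to find a schedule of bounded sensitivity. Fix a user $u$ and reveal the slots of its examples one at a time, under a uniform schedule. Let $n_{j,l}$ be the number of earlier examples of $u$ that share the window of index $l$ with the $j^{th}$ example. Since $C$ is nonnegative,
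\begin{equation}\label{energy}
s_C(x_u)^2=\|Cx_u\|^2\le\Delta c_{max}^2+2\sum_{j,l}\frac{n_{j,l}}{v_l}\le1+2\sum_{j,l}\frac{n_{j,l}}{v_l}.
\end{equation}

We begin by showing that $n_{j,l}\le h_l:=32K/\max(l,a)$ for all $j$ and $l$, with high probability. If $l<a$, then $h_l=32\Delta$ and this is certain. Otherwise $h_l=32K/l$, and we put $h:=\lfloor h_l\rfloor+1$. Any $h$ specified examples all lie in the level $i$ window of the $j^{th}$ example with probability at most $2^{-ih}$. Since $2^{i_0}\ge\Delta/K$, we have $\Delta2^{-i}\le K2^{1-l}$. Thus
\[
\Pp(n_{j,l}>h_l)\le\left(\frac{e\Delta2^{-i}}h\right)^h\le\left(\frac{e\,l\,2^{-l}}{16}\right)^h\le e^{-lh/4}\le e^{-l/8-4K},
\]
where the last step uses $lh\ge\max(l,32K)$. As $e^K\ge6\Delta$, the union bound gives
\begin{equation}\label{caps}
\Pp\left(n_{j,l}>h_l\text{ for some }j,l\right)\le8\Delta e^{-4K}\le\tfrac12e^{-K}.
\end{equation}

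Next we bound the truncated sum by a martingale argument that treats all levels together. Let $\E_j$ denote expectation given the first $j-1$ slots, and let $y_I$ be the number of these slots in the window $I$ of level $i$. By the Cauchy-Schwarz inequality, $\sum_Iy_I^2\ge2^{-i}(j-1)^2$, and so
\[
\E_jn_{j,l}=\sum_Iy_I\,\frac{N2^{-i}-y_I}{N-j+1}\le(j-1)2^{-i}\le\Delta2^{-i_0}2^{1-l}.
\]
Put $\lambda:=K/128$ and $X_{j,l}:=\lambda\min(n_{j,l},h_l)/v_l$. Since $1/v_l\le\max(l,a)/K^2$, we have $0\le X_{j,l}\le1/4$. Telescoping over $l$ and using $e^x-1\le xe^x$, we get
\[
\exp\Big(\sum_lX_{j,l}\Big)-1\le\sum_le^{l/4}X_{j,l}.
\]
Now $\max(l,a)\le la$ and $\sum_{l\ge1}l\,2^{1-l}e^{l/4}\le11$. Also $a\Delta^22^{-i_0}\le K^2$, as is seen by considering the cases $K\le\Delta$ and $K>\Delta$. Consequently
\[
\E_j\exp\Big(\sum_lX_{j,l}\Big)\le1+\frac{11\lambda a\Delta2^{-i_0}}{K^2}\le e^{11\lambda/\Delta}.
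\]
Iterating over $j$ and applying Markov's inequality, we find that $\sum_{j,l}X_{j,l}\le11\lambda+2K=267\lambda$ with probability at least $1-e^{-2K}$.

Combining this with~(\ref{energy}) and~(\ref{caps}), we get $s_C(x_u)^2\le535<24^2$ with probability at least $1-e^{-K}\ge1-1/(6\Delta r)$. Lemma~\ref{lem_lll} therefore finds a $25$-good schedule, and~(\ref{rows}) completes the proof.\qed

For the lower bound, we show that clusters of examples in short windows force noise at the coarser levels. For a window $J$ of level less than $L$, let $\psi_J$ be the Haar vector that equals $-|J|^{-1/2}$ on the left half of $J$, equals $|J|^{-1/2}$ on the right half and vanishes elsewhere. These vectors are orthonormal.

\begin{lemma}\label{lem_haar}
Let $A=BC$ be the prefix matrix and let $3\le l\le L$. For every window $I$ of level $l$, let $x_I$ be a nonnegative vector supported on $I$ whose entries sum to $k$. Then for every ${\cal I}\subseteq\{0,\ldots,l-3\}$,
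\[
\Big(\sum_{J:\ \mathrm{level}(J)\in{\cal I}}\|B^\top\psi_J\|^2\Big)\Big(2^{-l}\sum_I\|Cx_I\|^2\Big)\ge T\left(\frac{k\,\#{\cal I}}{16}\right)^2.
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_haar}}: Let $J$ have level $i\in{\cal I}$, so that it contains $n=2^{l-i}\ge8$ windows of level $l$. Set $\theta_{J,I}:=n^{-1/2}$ if $I$ lies in the middle half of $J$, $\theta_{J,I}:=-n^{-1/2}$ if $I$ lies in an outer quarter of $J$, and $\theta_{J,I}:=0$ otherwise.

The vectors $\theta_J=(\theta_{J,I})_I$ are orthonormal. Indeed, $\theta_{J'}$ sums to zero and is symmetric about the midpoint of $J'$. If $J'$ is a half of $J$, then $\theta_J$ is antisymmetric on $J'$. If $J'$ is a smaller window inside $J$, then $\theta_J$ is constant on $J'$.

If $t\in J$ and exactly $q$ elements of $J$ precede $t$, then the $t^{th}$ column of $A$ has inner product $\min(q,|J|-q)/\sqrt{|J|}$ with $\psi_J$. The function $\min(q,|J|-q)$ has mean $3|J|/8$ on the middle half of $[0,|J|]$ and mean $|J|/8$ on the outer quarters. On each $I$, it differs from its value at the midpoint by at most $|I|/2=|J|/(2n)$. Hence
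\[
\sum_I\theta_{J,I}\langle\psi_J,Ax_I\rangle\ge\frac k{\sqrt{n|J|}}\left(\frac{n|J|}8-\frac{|J|}2\right)\ge\frac{k\sqrt{n|J|}}{16}=\frac{k\,2^{l/2}\sqrt T}{16\cdot2^i}.
\]
Summing over all $J$ with level in ${\cal I}$, and using the inequalities of Cauchy-Schwarz and Bessel, we get
\[
\frac{k\,\#{\cal I}\,2^{l/2}\sqrt T}{16}\le\sum_J\Big\langle B^\top\psi_J,\sum_I\theta_{J,I}Cx_I\Big\rangle\le\Big(\sum_J\|B^\top\psi_J\|^2\Big)^{1/2}\Big(\sum_I\|Cx_I\|^2\Big)^{1/2}.
\]
Squaring proves the Lemma.\qed

\emph{Proof of the lower bound in Theorem~\ref{thm_two}}: It suffices to bound $\sqrt\rho\,{\cal E}^*$ from below by a constant multiple of each term of $\Phi$.

For the first two terms, let $H_0$ consist of $T$ users with $\Delta$ examples each and no sharing. Apply Lemma~\ref{lem_noise}$(b)$ to any schedule and any algorithm with error ${\cal E}$. The retained copies have at most $N/\Delta$ users and at least $m/2$ examples in each batch. So~(\ref{cover}), with unit weights, applies with $D\ge\Delta/2$. Together with~(\ref{retained}), it gives
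\[
38\sqrt\rho\,{\cal E}\ge\frac{\|B\|_F}{\sqrt T}\max\left(\frac\Delta2\,\mu(C),\sqrt{\frac\Delta2}\,c_{avg}\right).
\]
By~(\ref{FS}), $\|B\|_F\,\mu(C)/\sqrt T\ge F(A)\ge2/3$. For $L\ge3$, Lemma~\ref{lem_haar} with $l=L$, $k=1$ and ${\cal I}=\{0,\ldots,L-3\}$ gives $\|B\|_F\,c_{avg}/\sqrt T\ge(L-2)/16$. Since $\sqrt\Delta\,L\le2\Delta$ for $L\le2$, we conclude that $\sqrt\rho\,{\cal E}^*=\Omega(\Delta+\sqrt\Delta\,L)$.

For the third term, put $R:=\min(\ln2r,\Delta L)$ and $a:=\max(1,R/\Delta)\le L$, so that
\[
\varphi(\ln2r)^2=R^2\left(1+\ln(L/a)\right).
\]
If $L<16$, then $\varphi(R)\le16\Delta$. If $R\le16L$, then $\varphi(R)\le16\sqrt\Delta\,L$ by Remark 5. Both cases are already covered, so assume that $L\ge16$ and $R>16L$.

Let $\Lambda$ be the set of powers of two in $[\max(8,a/2),L]$. Then
\begin{equation}\label{scales}
\#\Lambda\ge\max\left(1,\ \log_2(L/a)-4\right)=\Omega\left(1+\ln(L/a)\right).
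\end{equation}
For $l\in\Lambda$, set $k_l:=\lfloor R/(8l)\rfloor$ and $N_l:=k_l2^{l+1}$. Our assumptions give $R/(16l)\le k_l\le\Delta$.

Let the number of examples of $H_0$ be a common multiple of $T$ and all the $N_l$. For every $l\in\Lambda$, partition these examples into groups of size $N_l$, and let each subset of size $k_l$ of each group be owned by one user. The number of owners of an example is at most
\[
\sum_{l\in\Lambda}\binom{N_l}{k_l}\le\sum_{l\in\Lambda}\left(e2^{l+1}\right)^{k_l}\le\sum_{l\in\Lambda}e^{lk_l}\le Re^{R/8}\le\frac{e^R}2\le r,
\]
where we used $l\ge8$ and $R\ge256$. Thus $H_0$ has the required parameters.

Apply Lemma~\ref{lem_noise}$(b)$ again, and let $s$ be the largest value of $s_C(x_u)$ over the retained users. Fix $l\in\Lambda$ and a window $I$ of level $l$. This window contains at least $N2^{-l-1}$ retained examples, and these lie in at most $N/N_l$ groups of size $N_l$. So one group has at least $k_l$ retained examples in $I$. Any $k_l$ of them form the set of examples of a user, whose count vector $x_I$ is supported on $I$ and satisfies $\|Cx_I\|\le s$.

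We now use Lemma~\ref{lem_haar} with ${\cal I}_l:=\{l/2,\ldots,l-3\}$, which has at least $l/4$ elements. The sets ${\cal I}_l$ are disjoint, because the elements of $\Lambda$ are distinct powers of two. Adding the resulting inequalities and using the orthonormality of the Haar vectors, we obtain
\[
\frac{\|B\|_F^2}T\,s^2\ge\sum_{l\in\Lambda}\left(\frac{k_l\,l}{64}\right)^2\ge\#\Lambda\left(\frac R{1024}\right)^2.
\]
By~(\ref{retained}), the left side is at most $38^2\rho\,{\cal E}^2$. By~(\ref{scales}), the right side is $\Omega(\varphi(\ln2r)^2)$. This bounds the third term and proves Theorem~\ref{thm_two}.\qed

\subsection*{\em Data Availability Statement}
The results are theoretical and rely on no data.

\end{document}
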